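# Limits of Dynamic Programming for the Multiperiod Average Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single Average Value-at-Risk can be carried through time by one random risk level. We determine how much has to be carried if the final payoff is evaluated anew at $K$ dates and the expected evaluations are averaged. Consider Markovian problems with finite noise, payoffs in $[0,1]$ and risk levels bounded away from zero. For fixed $K$, the worst-case number of memory states of an $\varepsilon$-optimal policy is of order $\varepsilon^{-K}$. Its supremum over $K$ lies between $2^{c/\sqrt\varepsilon}$ and $2^{C\log(1/\varepsilon)/\sqrt\varepsilon}$ for small $\varepsilon$. The lower bounds hold at any one fixed level $\alpha\in(0,1)$, for linear problems with a single scalar decision. They follow from an identity which turns the conditional quantiles into a random access memory.

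For finite problems and a fixed rational level, comparing the optimal value with a given number is PSPACE-complete, even if the only decision is a final choice among three lotteries. Under the Exponential Time Hypothesis, the exponent $1/2$ is optimal for the running time as well. If the evaluations continue up to a random time with geometric tail, the comparison is undecidable.

*Keywords:* Stochastic optimization, Average Value-at-Risk, multiperiod acceptability functional, dynamic programming, lower bounds

*MSC:* 90C15, 90C39, 90C40, 90C60

## 1. Introduction

Coherent risk measures [ADEH99] are a standard objective in stochastic programming. Applied to the final payoff of a multistage problem, they usually destroy Bellman's principle. The usual remedy is to enlarge the state.

For the Average Value-at-Risk one additional number suffices. Pflug and Pichler [PP, PP16] decompose this functional by means of a random risk level and derive dynamic programming equations for concave problems. Without concavity the equations may fail [HDGP23, GD25], but the threshold in the formula of Rockafellar and Uryasev [RU02] can be used instead [BO11]. The latter approach extends to other risk measures which are evaluated once, at the initial time [BG21, CL26].

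A long-term position, however, is typically evaluated again at every reporting date, given what is known by then. Remark 17 of [PP] proposes for this situation the functional

$$
\mathcal A(Y)=\sum_{k=1}^K\mathbb E\left[\gamma_k\,\mathrm{AV@R}_{\alpha_k}(Y\mid\mathcal F_{t_k})\right] \tag{1}
$$

and indicates that the same treatment applies. Carried out literally, this treatment introduces one risk level per summand. All summands concern the same payoff, so one may hope to aggregate the levels, at least if the $\alpha_k$ coincide. The functional (1) differs from nested risk measures [Rus10]. It also differs from the functionals for income streams in [PR07, HP16], where each summand concerns the income of the next period and can be forgotten one step later.

We prove that no exact aggregation exists, and we quantify the best approximate one. For payoffs in $[0,1]$ and a fixed number of dates, every date costs a full dimension, whatever state variables are used. For arbitrarily many dates and levels bounded away from zero, accuracy $\varepsilon$ costs $\varepsilon^{-1/2}$ bits of memory in the worst case, up to a logarithmic factor.

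The computational consequences are similar. A single Average Value-at-Risk of a terminal payoff can be optimized in a finite Markov decision process in polynomial time, by trying each payoff as the threshold (cf. [KM18]). For (1) the problem is PSPACE-complete, and with a random horizon it is undecidable.

Two earlier works are close to our methods. Andoni et al. [ABL+20] show that about $\varepsilon^{-1/2}$ numbers are necessary and sufficient to summarize an average of hinge functions in a data stream. We use their data structure, and our memory bound is an indexing argument, as theirs is. The new difficulty is that the kinks are not given data here. They are conditional quantiles, at one common level, of a payoff which the policy itself produces.

Piribauer and Baier [PB24] reduce the Positivity problem for linear recurrences to the Average Value-at-Risk of accumulated integer weights. We adopt their scheme of comparing two options after a random initial phase. For (1) it reaches Hilbert's tenth problem, with terminal payoffs only. Undecidability is also known for several simultaneous percentile constraints on several accumulated weights [RRS17].

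Section 2 fixes the setting, and Section 3 contains the central identity. Section 4 derives the lower bounds for dynamic programming, and Section 5 gives an algorithm which nearly attains them. Computational complexity is the subject of Section 6, and the random horizon that of Section 7.

## 2. The Multiperiod Average Value-at-Risk and Representations

We maximize payoffs, and we write $q\lhd\mathcal F$ if $q$ is $\mathcal F$-measurable. All conditioning sigma algebras are finite.

**Definition 1.** For bounded $Y$ and a level $a\lhd\mathcal F$ with $0<a\le1$, the *conditional Average Value-at-Risk* is given on each atom of $\mathcal F$ by

$$
\mathrm{AV@R}_a(Y\mid\mathcal F)=\max_{q\in\mathbb R}\ q-\frac1a\,\mathbb E\left[(q-Y)^+\mid\mathcal F\right]. \tag{2}
$$

By [RU02] this agrees with the usual definition. We need three properties.

(i) The function maximized in (2) is concave. Its left and right derivatives are $1-\mathbb P(Y<q\mid\mathcal F)/a$ and $1-\mathbb P(Y\le q\mid\mathcal F)/a$. Hence every conditional $a$-quantile is a maximizer.

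(ii) Lowering $q$ by $\delta$ lowers this function by at most $\delta$.

(iii) On an atom where $Y$ is constant, (2) equals $Y$.

### Problem Formulation

Fix $\alpha\in(0,1)$. Let $\xi_1,\dots,\xi_T$ be independent random variables with finite support, and let $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$. A *policy* selects decisions $x_t\lhd\mathcal F_t$ from nonempty sets $\mathscr X_t(s_t)$. Starting from a fixed state $s_0$, it produces

$$
s_{t+1}=f_t(s_t,x_t,\xi_{t+1}),\qquad Y=H(s_T)\in[0,1].
$$

The objective is (1), with dates $0\le t_1\le\dots\le t_K<T$. The weights $\gamma_k\ge0$ and the levels $\alpha_k\in[\alpha,1]$ are functions of $s_{t_k}$, and $\sum_k\gamma_k\le1$ along every path. We denote the supremum of the objective by $v^*$.

A problem is *finite* if all sets are finite and all data are rational and given by tables, stage by stage. It is *linear* if, in each scenario, the constraints are linear and $Y$ is affine in the decisions. Linear problems satisfy the concavity assumption of [PP].

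The upper bounds below hold for all objectives just described. The lower bounds with finite horizon use only

$$
\mathcal A_K(Y):=\frac1K\sum_{t=1}^K\mathbb E\,\mathrm{AV@R}_\alpha(Y\mid\mathcal F_t).
$$

By (2), the value of a policy $x$ is the maximum of

$$
\Psi(x,q):=\mathbb E\sum_{k=1}^K\gamma_k\Big(q_k-\frac1{\alpha_k}(q_k-Y)^+\Big) \tag{3}
$$

over all *thresholds* $q_k\lhd\mathcal F_{t_k}$ with values in $[0,1]$. By (ii), restricting the thresholds to the grid $Q_N:=\{0,\frac1N,\dots,\frac{N-1}N\}$ loses at most $1/N$.

**Definition 2.** A policy *has $M$ memory states* if it is of the form

$$
x_t=\pi_t(s_t,m_t),\qquad m_{t+1}=\varphi_t(s_t,m_t,\xi_{t+1}),
$$

where $m_t\in\{1,\dots,M\}$, the initial value $m_0$ is fixed, and the maps $\pi_t$ and $\varphi_t$ are arbitrary.

Time and the physical state are free of charge. A dynamic program which carries $d$ risk levels, each stored with $b$ bits, yields a policy with $2^{db}$ memory states.

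## 3. Conditional Quantiles as a Memory

We construct a payoff whose conditional quantile at date $t$ lies in the interval $[t,t+1]$. Its position in this interval stores a number, which a later decision can be asked to reproduce.

Let $T\ge K+2$, and let $(\mathcal G_t)$ be generated by independent, finitely supported variables $\zeta_1,\dots,\zeta_T$. Suppose that we are given

- *marks* $\eta_t\lhd\mathcal G_{t+1}$ with values in $[0,1]$, for $t=1,\dots,K$;
- an *address* $J\lhd\mathcal G_T$ with values in $\{1,\dots,K\}$, independent of $\mathcal G_K$, with $p_j:=\mathbb P(J=j)$;
- an *answer* $X\lhd\mathcal G_T$ with values in $[0,1]$.

Define

$$
\ell_t:=\frac{\alpha p_t+p_{t+1}}{1-\alpha}\quad(t<K),\qquad
\ell_K:=\frac{2\alpha}{1-\alpha},\qquad
\beta_j:=\frac{K-j+\frac12}{K}.
$$

Independently of $\mathcal G_T$, draw one row of the following table, with probability proportional to its weight. The first two rows occur once for each $t=1,\dots,K$.

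| last date $\sigma$ | weight | payoff $W$ |
|---|---|---|
| $t$ | $p_t$ | $t+\eta_t$ |
| $t$ | $\ell_t$ | $0$ |
| $K$ | $2/\alpha-p_K$ | $K+1$ |
| $\infty$ | $1$ | $J+X$ |
| $\infty$ | $1$ | $-\beta_JX$ |

The row is revealed gradually. At time $t+1$, an independent draw with the appropriate conditional probabilities either selects a row with $\sigma=t$ or lets the process continue. A fair coin at time $T$ separates the last two rows. The noise $\xi_t$ consists of $\zeta_t$ and the draw at time $t$.

Thus $W$ is known at date $t$ on $\{\sigma<t\}$, while on $\{\sigma\ge t\}$ the only further information in $\mathcal F_t$ is $\mathcal G_t$. Finally, put $Y:=(W+1)/(K+2)\in[0,1]$.

**Theorem 3 (Storage identity).** *There are constants $c$ and $\kappa\ge\frac{1-\alpha}{24K^2}$ such that, for every answer $X$,*

$$
\mathcal A_K(Y)=c-\kappa\sum_{t=1}^K\ \min_{y_t\lhd\mathcal G_t,\ 0\le y_t\le1}\mathbb E\Big[p_t|y_t-\eta_t|+|y_t-X|\,\mathbb 1_{\{J=t\}}\Big]. \tag{4}
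$$

*The constant $\kappa$ depends only on $\alpha$, $K$ and $p$, and $c$ depends in addition only on the means $\mathbb E\eta_t$. For rational data both are rational and computable in polynomial time.*

**Example.** Let $K=1$ and $\alpha=\frac12$, and let $\eta_1=\eta$ and $X$ be constants. Then $W$ takes the values $-X/2,\ 0,\ 1+X,\ 1+\eta,\ 2$ with weights $1,2,1,1,3$. The mean of the lower half is

$$
\tfrac14\left(1+\min(X,\eta)-\tfrac X2\right)=\tfrac14+\tfrac\eta8-\tfrac18|X-\eta|.
$$

**Corollary 4.** *Let $O$ be a set of dates such that $\eta_t\lhd\mathcal G_t$ for $t\in O$.*

(i) *If $O=\{1,\dots,K\}$, then $\mathcal A_K(Y)=c-\kappa\,\mathbb E|X-\eta_J|$.*

(ii) *Suppose that $X$ and all marks take values in $\{0,1\}$, and that $\eta_t$ is a fair bit independent of $\mathcal G_t$ for $t\notin O$. Then*

$$
\mathcal A_K(Y)=c-\frac\kappa2\sum_{t\notin O}p_t-\kappa\min_y\mathbb E|X-y_J|,
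$$

*where the minimum is over all bits $y_t\lhd\mathcal G_t$ with $y_t=\eta_t$ for $t\in O$.*

*Proof.* Let $t\in O$. Since $J$ is independent of $\mathcal G_t$, the expectation in (4) equals

$$
\mathbb E\left[(|y_t-\eta_t|+|y_t-X|)\,\mathbb 1_{\{J=t\}}\right].
$$

By the triangle inequality it is minimal at $y_t=\eta_t$.

For $t\notin O$ in (ii), the first term in (4) has expectation $p_t/2$ for every $y_t$. The second is affine in the value of $y_t$ on each atom of $\mathcal G_t$, so it has a minimizer with values in $\{0,1\}$. Summing over $t$ gives both assertions. □

*Proof of Theorem 3.* Let $S_t$ be the total weight of the rows with $\sigma\ge t$, and let

$$
B_t:=1+\sum_{j\le t}p_j+\sum_{s\ge t}\ell_s.
$$

We have $S_K=\frac2{\alpha(1-\alpha)}$ and $B_K=\frac2{1-\alpha}$. For $t<K$, the choice of $\ell_t$ gives

$$
B_t-B_{t+1}=\ell_t-p_{t+1}=\alpha(p_t+\ell_t)=\alpha(S_t-S_{t+1}).
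$$

Hence

$$
B_t=\alpha S_t\qquad(t=1,\dots,K). \tag{5}
$$

Moreover, $p_t+\ell_t=(p_t+p_{t+1})/(1-\alpha)$ for $t<K$, so that $\alpha S_1\le\frac{2+2\alpha}{1-\alpha}\le\frac4{1-\alpha}$.

Fix a date $t$ and an atom of $\mathcal F_t$ in $\{\sigma\ge t\}$. The remaining outcomes fall into three groups.

- The zero payoffs, the payoff $-\beta_JX$, and the payoff $J+X$ with $J<t$ are at most $t$. Their total weight is $B_t-p_t$.
- The payoff $t+\eta_t$ and the payoff $J+X$ with $J=t$ lie in $[t,t+1]$. Their total weight is $2p_t$.
- All other payoffs are at least $t+1$.

Here we used that $J$ is independent of $\mathcal G_t$. It follows from (5) that

$$
\mathbb P(W<t\mid\mathcal F_t)\le\alpha\le\mathbb P(W\le t+1\mid\mathcal F_t).
$$

By property (i), the maximum in (2) is attained at some $q=t+y$ with $y\in[0,1]$. For any such $q$,

$$
\begin{aligned}
&\alpha S_t\Big(q-\frac1\alpha\mathbb E[(q-W)^+\mid\mathcal F_t]\Big)\\
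&\quad=p_t(t+y)+\mathbb E\Big[(J+X)\mathbb 1_{\{J<t\}}-\beta_JX-p_t(y-\eta_t)^+-(y-X)^+\mathbb 1_{\{J=t\}}\,\Big|\,\mathcal G_t\Big].
\end{aligned}
$$

Substitute $z^+=(z+|z|)/2$. The terms linear in $y$ cancel, and the right-hand side becomes

$$
\begin{aligned}
&\mathbb E\Big[p_t\big(t+\tfrac12\eta_t\big)+J\,\mathbb 1_{\{J<t\}}\,\Big|\,\mathcal G_t\Big]
+\mathbb E\Big[X\big(\mathbb 1_{\{J<t\}}+\tfrac12\mathbb 1_{\{J=t\}}-\beta_J\big)\,\Big|\,\mathcal G_t\Big]\\
&\qquad-\tfrac12\,\mathbb E\Big[p_t|y-\eta_t|+|y-X|\,\mathbb 1_{\{J=t\}}\,\Big|\,\mathcal G_t\Big].
\end{aligned}\tag{6}
$$

The event $\{\sigma\ge t\}$ has probability $S_t/S_1$ and is independent of $\mathcal G_t$. Its contribution to $\mathbb E\,\mathrm{AV@R}_\alpha(W\mid\mathcal F_t)$ is therefore $1/(\alpha S_1)$ times the expected maximum of (6) over $y$. By (iii), the event $\{\sigma<t\}$ contributes the constant $S_1^{-1}\sum_{s<t}p_s(s+\mathbb E\eta_s)$.

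Now sum over $t$. The first term of (6) gives a constant. The second disappears, because

$$
\sum_{t=1}^K\big(\mathbb 1_{\{J<t\}}+\tfrac12\mathbb 1_{\{J=t\}}\big)=K-J+\tfrac12=K\beta_J.
$$

Dividing by $K$ and passing from $W$ to $Y$ gives (4) with

$$
\kappa=\frac1{2\alpha S_1K(K+2)}\ge\frac{1-\alpha}{8K(K+2)}\ge\frac{1-\alpha}{24K^2}.
$$

The assertions on the constants can be read off these formulas. □

*Remark 5.* Adding the mean, as in the objective of [PP], does not remove the effect. For $(1-\gamma)\mathbb EY+\gamma\mathcal A_K(Y)$ with $0<\gamma\le1$, replace $\beta_j$ by

$$
\frac{\alpha(1-\gamma)+\gamma\beta_j}{\alpha(1-\gamma)+\gamma}\in(0,1].
$$

The terms linear in $X$ cancel again, and (4) holds with $\gamma\kappa$ in place of $\kappa$ and another constant $c$.

## 4. Application to Dynamic Programming

Let $M(\varepsilon,K)$ be the least $M$ such that every problem of Section 2 with $K$ summands has a policy with $M$ memory states and value at least $v^*-\varepsilon$.

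**Theorem 6 (Size of the risk state).** *Let $0<\varepsilon\le\frac12$.*

(i) *For every $K\ge1$,*

$$
\Big(\frac{1-\alpha}{1050\,K^2\varepsilon}\Big)^K\le M(\varepsilon,K)\le\Big(1+\frac1\varepsilon\Big)^K.
$$

(ii) *Uniformly in the number of dates,*

$$
\Big\lfloor\sqrt{\frac{1-\alpha}{2100\,\varepsilon}}\Big\rfloor\ \le\ \sup_K\,\log_2M(\varepsilon,K)\ \le\ \frac{140}{\sqrt{\alpha\varepsilon}}\,\log_2\frac{40}{\alpha\varepsilon}.
$$

*The lower bounds hold already for linear problems with objective $\mathcal A_K$ in which a single decision, a number in $[0,1]$, is taken.*

*Remark 7.* If all dates equal $0$, the thresholds in (3) are constants and one memory state suffices, however many levels occur. The growth is thus caused by conditioning. By (i), a recursion whose additional state has $d$ coordinates, each with $O(1/\varepsilon)$ values, can be $\varepsilon$-optimal for all problems with $K$ summands and all $\varepsilon$ only if $d\ge K$.

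*Proof.* For the upper bound in (i), take $N=\lfloor1/\varepsilon\rfloor+1$ and treat the thresholds $q_k\in Q_N$ as decisions. Then (3) is a risk neutral problem whose state consists of $s_t$ and the thresholds chosen so far. Backward induction solves it to accuracy $\varepsilon-1/N>0$ with $N^K$ memory states. The upper bound in (ii) is proved in Section 5.

For the lower bounds we use the construction of Section 3 with $T=K+3$ and $p_j=1/K$. Put $\Delta:=\varepsilon/\kappa$ and choose an integer $n\ge1/(2\Delta)$.

The marks are independent and uniform on the midpoints of $n$ equal subintervals of $[0,1]$, and $\eta_t$ is revealed at date $t$. The address $J$ is the only noise at time $K+2$. The decision $X\in[0,1]$ is taken at that time. As long as the process continues, its state is $\eta_t$ at date $t\le K$, a fixed symbol at time $K+1$, and $J$ at time $K+2$. Once the payoff is determined, the state is the payoff.

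This is a linear problem. The decision matters only on $\{\sigma=\infty\}$, where it is a function of $\eta=(\eta_1,\dots,\eta_K)$ and $J$. By Corollary 4(i) we have $v^*=c$, and a policy is $\varepsilon$-optimal exactly if $\mathbb E|X-\eta_J|\le\Delta$.

Suppose that such a policy has $M$ memory states. On $\{\sigma=\infty\}$, the memory $m_{K+1}$ is a function of $\eta$, and $X$ is a function of $m_{K+1}$ and $J$. Hence there are vectors $z^1,\dots,z^M\in[0,1]^K$ with

$$
\mathbb E\min_m\|\eta-z^m\|_1\le K\Delta.
$$

We may obtain $\eta$ by rounding a uniform point $U\in[0,1]^K$, so that $\|U-\eta\|_1\le K/(2n)\le K\Delta$. By Markov's inequality, the $\ell_1$-balls of radius $4K\Delta$ around the $z^m$ cover at least half of the cube. Each ball has volume $(8K\Delta)^K/K!\le(8e\Delta)^K$. Therefore

$$
M\ge\tfrac12(8e\Delta)^{-K}\ge\Big(\frac\kappa{16e\,\varepsilon}\Big)^K\ge\Big(\frac{1-\alpha}{1050\,K^2\varepsilon}\Big)^K.
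$$

For the lower bound in (ii), let $K$ be the integer on its left-hand side. If $K\ge1$, the last expression is at least $2^K$. If $K=0$, there is nothing to prove. □

## 5. Algorithm with a Compressed Risk State

Put $w_k:=\alpha\gamma_k/\alpha_k$, so that $\sum_kw_k\le1$. Then (3) reads

$$
\Psi=\mathbb E\Big[\sum_k\gamma_kq_k-\frac1\alpha\,u(Y)\Big],\qquad u(y):=\sum_kw_k(q_k-y)^+.
$$

Past thresholds influence the future only through the function $u$. We first subsample them, which removes the dependence on $K$ and on the weights. We then store the sample in the data structure of [ABL+20], which we describe and analyze in full.

Let $N=4^L$ be the smallest power of $4$ with $N\ge10/(\alpha\varepsilon)$, and let $n:=N^2$. A *cell of depth* $d\in\{0,\dots,L\}$ is a half-open dyadic interval in $[0,1)$ of length $2^{-L-d}$. A cell of depth $d<L$ is *full* once it has received $n2^{-L}$ items. Cells of depth $L$ contain one point of $Q_N$ and are never full. The *summary* records the number $\nu_I$ and the sum $\Sigma_I$ of the items received by each cell $I$.

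**Algorithm 1**

**Step 0.** Start with the empty summary. Let $U_1,\dots,U_K$ be uniform on $[0,1)$, independent of each other and of the noise.

**Step 1.** At time $t$, treat the indices $k$ with $t_k=t$ in increasing order. Choose $q_k\in Q_N$ and collect the reward $\gamma_kq_k$. Only then observe $R_k:=\lfloor nw_k+U_k\rfloor$ and create $R_k$ items of value $q_k$. Assign each item to the largest cell which contains it and is not full. Once $n$ items have been stored, discard all further items.

**Step 2.** Choose $x_t$ and move to the next time. At time $T$, collect the reward $-\hat u(Y)/\alpha$, where

$$
\hat u(y):=\frac1n\sum_I(\Sigma_I-\nu_Iy)^+.
$$

**Step 3.** Steps 0 to 2 define a risk neutral problem whose state consists of $s_t$ and the summary. Maximize its expected total reward $\hat\Psi$ by backward induction.

**Lemma 8.** *At most $(2N^6)^{3\sqrt N}$ summaries can occur. Under every strategy,*

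$$
\mathbb E\sup_{0\le y\le1}|u(y)-\hat u(y)|\le\frac4N.
$$

*Proof.* At most $2^L$ cells are full, and a cell of positive depth is nonempty only if its parent is full. So at most $3\cdot2^L=3\sqrt N$ cells are nonempty. There are fewer than $2N$ cells, and a nonempty cell has at most $N^2$ possible counts and $N^3$ possible sums. This proves the first assertion.

The error has three sources.

*Sampling.* Let $D_k:=R_k/n-w_k$. Given everything observed before $R_k$, this variable has mean zero and variance at most $w_k/n$. By orthogonality of martingale differences,

$$
\mathbb E\Big|\sum_kD_k\mathbb 1_{\{z<q_k\}}\Big|\le n^{-1/2}=\frac1N\qquad\text{for every }z.
$$

For $y\in[0,1]$ we have $(q_k-y)^+=\int_y^1\mathbb 1_{\{z<q_k\}}\,dz$. Hence

$$
\mathbb E\sup_y\Big|\sum_kD_k(q_k-y)^+\Big|\le\int_0^1\mathbb E\Big|\sum_kD_k\mathbb 1_{\{z<q_k\}}\Big|\,dz\le\frac1N.
$$

*Discarding.* The number of discarded items is $(\sum_kR_k-n)^+\le n|\sum_kD_k|$. Each contributes at most $1/n$. By the same variance bound, the expected error is at most $1/N$.

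*Merging.* Consider the items $q$ received by a cell $I$. The difference between $\sum(q-y)^+$ and $(\Sigma_I-\nu_Iy)^+$ vanishes if $y\notin I$ or if $I$ has depth $L$. Otherwise it is at most $\nu_I$ times the length of $I$. Each $y$ lies in at most one cell of each depth, so the error is at most $\sum_{d<L}2^{-L}2^{-L-d}\le2/N$. □

*Proof of the upper bound in Theorem 6(ii).* By Lemma 8, every strategy satisfies $|\Psi-\hat\Psi|\le4/(\alpha N)$.

For fixed $U=(U_1,\dots,U_K)$, a strategy is an ordinary policy with adapted thresholds. Conversely, every policy with thresholds in $Q_N$ is a strategy which ignores $U$. Hence $v^*-1/N\le\sup\Psi\le v^*$, and

$$
\big|\sup\hat\Psi-v^*\big|\le\frac5{\alpha N}. \tag{7}
$$

Backward induction gives a strategy which depends only on the current step, state and summary, and which is within $1/(\alpha N)$ of $\sup\hat\Psi$. For this strategy,

$$
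\Psi\ge v^*-\frac{10}{\alpha N}\ge v^*-\varepsilon.
$$

Since $\Psi$ is an average over $U$, the same inequality holds for some fixed value of $U$. This gives a policy as in Definition 2, with the summary as its memory. Its value is at least $v^*-\varepsilon$ by (3). Finally, $N<40/(\alpha\varepsilon)$ implies

$$
\log_2M\le21\sqrt N\log_2N\le\frac{140}{\sqrt{\alpha\varepsilon}}\log_2\frac{40}{\alpha\varepsilon}.\qquad\square
$$

## 6. Computational Complexity

In Corollary 4(ii) the bits $y_t$ with $t\notin O$ are chosen optimally and without anticipation, although the problem has no decision at date $t$. The functional itself thus plays a game against nature in the sense of [Pap85]. We combine this observation with the following known results.

(a) Deciding the truth of quantified Boolean formulas in 3-CNF is PSPACE-complete [SM73].

(b) There are constants $b,\delta_0>0$ and a polynomial time map from 3-CNF formulas with $m$ clauses to 3-CNF formulas with $O(m\log^bm)$ clauses, with the following property. Satisfiable formulas remain satisfiable, and every assignment violates at least a fraction $\delta_0$ of the clauses in the image of an unsatisfiable formula [Din07].

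(c) The Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ [IPZ01].

(d) Counting the $0/1$ solutions of a knapsack inequality is #P-hard (see [DF88]).

**Theorem 9.** *Fix a rational $\alpha\in(0,1)$.*

(i) *Deciding whether $v^*\ge r$, for a finite problem and a rational number $r$, is PSPACE-complete.*

(ii) *For a finite problem with input length $\Lambda$, the value $v^*$ can be computed to accuracy $\varepsilon$ in time $2^{O(\varepsilon^{-1/2}\log(1/\varepsilon))}\Lambda^{O(1)}$. Under ETH, time $2^{O(\varepsilon^{-\theta})}\Lambda^{O(1)}$ is impossible for every $\theta<\frac12$.*

(iii) *Computing $v^*$ is #P-hard for linear problems with objective $\mathcal A_K$ and a single decision, which is a vector in $[0,1]^K$ subject to one linear inequality.*

*The hardness assertions in (i) and (ii) hold for the objective $\mathcal A_K$ and problems whose only decision is a choice among three lotteries at time $T-1$.*

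*Proof.* By property (i) of Section 2, the thresholds in (3) may be restricted to the finitely many values of $H$. Backward induction for (3) can then be evaluated depth first. The recursion has depth at most $T+K$, and its values have a common denominator of polynomial length. This proves membership in PSPACE.

The upper bound in (ii) follows from (7) and Lemma 8, by carrying out Step 3 in rational arithmetic.

For hardness, let $\Phi$ be a quantified formula in 3-CNF with variables $y_1,\dots,y_K$, quantified in this order. Let $O$ be the set of indices of universal variables. We use the construction of Section 3 with $T=K+3$ and the following data.

- The marks are independent fair bits. The mark $\eta_t$ is revealed at time $t$ if $t\in O$, and at time $t+1$ otherwise.
- At time $K+2$ a uniformly random clause is revealed. The decision selects one of its three positions.
- At time $K+3$ a uniformly random position of this clause is revealed, and $J$ is the index of the variable in it. If this is the selected position, $X$ is the truth value which satisfies its literal. Otherwise $X$ is a new fair bit.

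The state holds only the current observed mark, the clause, or the payoff, so the problem has polynomial size. The address is independent of $\mathcal G_K$ and is not affected by the policy. For bits $y$ as in Corollary 4(ii),

$$
\mathbb E|X-y_J|=\tfrac13+\tfrac13\,\mathbb P(\text{the selected literal is false under }y).
$$

Minimize jointly over $y$ and the policy. Since $y\lhd\mathcal G_K$, the policy can select a true literal whenever the clause has one. Therefore

$$
v^*=r-\frac\kappa3\min_y\mathbb E\,[\text{fraction of clauses violated by }y], \tag{8}
$$

where $r:=c-\frac\kappa2\sum_{t\notin O}p_t-\frac\kappa3$.

If $\Phi$ is true, a winning strategy for the existential variables makes the minimum zero. Conversely, suppose that the minimum is zero. Fix the marks $\eta_t$ with $t\notin O$ arbitrarily. Every assignment of the universal variables still has positive probability, so the minimizer is a winning strategy. Thus $v^*\ge r$ if and only if $\Phi$ is true, and (a) gives (i).

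For (ii), apply (b) and quantify all variables existentially, so that $K=O(m\log^bm)$. By (8), either $v^*=r$ or $v^*\le r-\kappa\delta_0/3$, according to whether the original formula is satisfiable. The accuracy $\varepsilon=\kappa\delta_0/7$ separates these cases, and $1/\varepsilon=O(K^2)$. An algorithm with $\theta<\frac12$ would run in time $2^{o(m)}$, contrary to (c).

For (iii), let $a_1,\dots,a_K$ be positive integers with sum $A$, let $B\ge0$ be an integer, and put $p_j=a_j/A$. The marks are independent fair bits, and $\eta_t$ is revealed at date $t$. At time $K+1$ one chooses $x\in[0,1]^K$ with $\sum_ja_jx_j\le B$. Then $J$ is revealed, and $X=x_J$.

The minimum of $\sum_ja_j|x_j-\eta_j|$ is $(\sum_ja_j\eta_j-B)^+$, attained at a multiple of $\eta$. Corollary 4(i) gives

$$
v^*=c-\frac\kappa A\,\mathbb E\Big(\sum_ja_j\eta_j-B\Big)^+.
$$

The values for $B+1$ and $B$ differ by $\frac\kappa A\,\mathbb P(\sum_ja_j\eta_j>B)$, so (d) applies. □

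## 7. Evaluation up to a Random Horizon

Consider now a finite problem with stationary transitions and no fixed horizon. The process ends at the first time $\tau$ at which it enters a terminal state, and $Y$ is the payoff of that state. We assume that each step ends the process with probability at least $\frac12$. The payoff is evaluated as long as the process runs:

$$
\mathcal A_\tau(Y):=\mathbb E\sum_{t<\tau}\mathrm{AV@R}_\alpha(Y\mid\mathcal F_t).
$$

This is (1) with infinitely many dates and the random weights $\gamma_t=\mathbb 1_{\{t<\tau\}}$. The expected number of evaluations is at most two. In the construction below $\tau$ does not depend on the policy, so $\mathcal A_\tau/\mathbb E\tau$ is a coherent acceptability functional.

**Theorem 10 (Undecidability).** *Fix a rational $\alpha\in(0,1)$. No algorithm decides, for such a problem and a rational number $r$, whether some policy achieves $\mathcal A_\tau(Y)>r$. This holds even if at most two decisions are taken along each path. It also holds for linear problems with two decisions and a finite exogenous Markov chain.*

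The thresholds will now count visits to states. The next lemma produces arbitrary polynomials in these counts.

Let $\mathbb N=\{1,2,\dots\}$, write $|n|=\sum_in_i$, and let $\lambda\in(0,1)$ be rational. Call a random variable *geometric* if it takes the value $v\in\mathbb N$ with probability $(1-\lambda)\lambda^{v-1}$. For $\omega\in\mathbb N^d$, let $G^\omega$ have independent components, where $G_i^\omega$ is a sum of $\omega_i$ independent geometric variables.

**Lemma 11.**

(i) *For every nonzero rational polynomial $P$ in $d$ variables one can compute finitely many nonzero rationals $c_\omega$ such that*

$$
\sum_\omega c_\omega\,\mathbb E\Big(\min_i\,(G_i^\omega-n_i)\Big)^+=\lambda^{|n|}P(n)\qquad\text{for all }n\in\mathbb N^d.
$$

(ii) *Let $n_1,\dots,n_d$ be independent geometric variables, independent of $G^\omega$, and let $\mu=\max_i(n_i-G_i^\omega)$. Then $\mathbb E\mu^+$ and $\mathbb E\mu$ are rational and can be computed from $\lambda$ and $\omega$.*

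*Proof.* The variable $G_i^\omega$ is the waiting time for the $\omega_i$-th success in trials with success probability $1-\lambda$. For integers $v\ge0$ this gives

$$
\mathbb P(G_i^\omega>v)=\lambda^vg_{\omega_i}(v),\qquad g_j(v):=\sum_{l<j}\binom vl\Big(\frac{1-\lambda}\lambda\Big)^l.
$$

The polynomial $g_j$ has degree exactly $j-1$. The products $\prod_ig_{\omega_i}(n_i)$ therefore form a basis of the rational polynomials. With $\mathbf 1=(1,\dots,1)$, expand

$$
P(n)-\lambda^dP(n+\mathbf 1)=\sum_\omega c_\omega\prod_ig_{\omega_i}(n_i).
$$

Put $F(n):=\lambda^{|n|}P(n)$. For every integer $h\ge0$,

$$
\sum_\omega c_\omega\,\mathbb P\Big(\min_i(G_i^\omega-n_i)>h\Big)=F(n+h\mathbf 1)-F\big(n+(h+1)\mathbf 1\big).
$$

The sum over $h$ telescopes to $F(n)$, which proves (i).

For (ii), let $h\ge0$. Then $\mathbb P(n_i-G_i^\omega>h)=\lambda^h\big(\frac\lambda{1+\lambda}\big)^{\omega_i}$. Further,

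$$
\mathbb P(G_i^\omega-n_i>h)=\lambda^h\,\mathbb E\big[\lambda^{n_i}g_{\omega_i}(n_i+h)\big]
$$

is $\lambda^h$ times a computable rational polynomial in $h$. Consequently both

$$
\mathbb E\mu^+=\sum_{h\ge0}\Big(1-\prod_i\big(1-\mathbb P(n_i-G_i^\omega>h)\big)\Big)
\quad\text{and}\quad
\mathbb E(-\mu)^+=\sum_{h\ge0}\prod_i\mathbb P(G_i^\omega-n_i>h)
$$

are finite rational combinations of series $\sum_hh^j\lambda^{lh}$ with $l\ge1$. These series have computable rational values. □

*Proof of Theorem 10.* No algorithm decides whether an integer polynomial $D$ in $d$ variables, with $d$ part of the input, has a zero in $\mathbb N^d$ [Mat93]. Put $P:=1-2D^2$, so that $P(n)>0$ if and only if $D(n)=0$. Let

$$
\delta:=\min(\alpha,1-\alpha),\qquad\lambda:=\frac\delta2,\qquad\rho:=\frac\lambda{1-\lambda},
$$

and take the coefficients $c_\omega$ from Lemma 11(i). We use payoffs in $[0,2d]$, which may be rescaled to $[0,1]$.

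*The process.* Every nonterminal state has a *label* in $\{0,\dots,2d\}$. With probability $1-\delta$ the process ends and pays the label. Otherwise it *survives*. A *loop* is a state in which, upon survival, a fair coin decides whether to stay or to move on. The surviving process passes through four phases.

1. For $i=1,\dots,d$ it passes a loop with label $i$. Let $n_i$ be the number of visits.
2. In a state with label $0$, a decision $a\in\{0,1\}$ is taken. Upon survival, an index $\omega$ is drawn with probability $|c_\omega|\rho^{-|\omega|}/C$, where $C$ is the normalizing constant.
3. For $i=1,\dots,d$ it passes $\omega_i$ consecutive loops with label $d+i$. Let $G_i$ be the total number of visits to them.
4. In a state with label $0$, a decision $i\in\{0,1,\dots,d\}$ is taken. The choice $i=0$ is allowed only if $a=1$ and $c_\omega>0$, or if $a=0$ and $c_\omega<0$. Upon survival, $I$ is drawn uniformly from $\{1,\dots,2d\}$ and the process ends with $Y=I-\frac12+z^i_I$.

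Here $z^0=0$, and for $i\ge1$ the vector $z^i\in[-\frac12,\frac12]^{2d}$ is defined by its partial sums

$$
z^i_1+\dots+z^i_j=\tfrac14\big(\mathbb 1_{\{j=i\}}-\mathbb 1_{\{j=d+i\}}\big).
$$

The state records the position, $a$ and $\omega$, but no counts. The problem is therefore finite.

*The objective.* Let $b_t$ be the label at time $t<\tau$. Under every policy,

$$
\mathbb P(Y<b_t\mid\mathcal F_t)\le\delta\le\alpha\le1-\delta\le\mathbb P(Y\le b_t\mid\mathcal F_t).
$$

So $b_t$ is a maximizer in (2), and

$$
\mathcal A_\tau(Y)=\mathbb E\sum_{t<\tau}\Big(b_t-\frac1\alpha(b_t-Y)^+\Big). \tag{9}
$$

Let $E$ be the event that the process survives until $I$ is drawn. The labels, $\tau$ and $E$ do not depend on the policy, and neither does $Y$ outside $E$.

On $E$ we have $I-1\le Y\le I$. Hence, for every label $j$,

$$
(j-Y)^+=\big(j-I+\tfrac12-z_I^i\big)\,\mathbb 1_{\{I\le j\}}.
$$

Averaged over $I$, each visit to label $j$ contributes $(z^i_1+\dots+z^i_j)/(2d\alpha)$ to the part of (9) which depends on the policy. With the convention $n_0-G_0:=0$, and with $i$ denoting the final decision,

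$$
\mathcal A_\tau(Y)=r_0+\frac1{8d\alpha}\,\mathbb E\big[\mathbb 1_E\,(n_i-G_i)\big]. \tag{10}
$$

The constant $r_0$ is the value of (9) for $z=0$. It is determined by the expected visit numbers and absorption probabilities of a finite rational Markov chain, so it is a computable rational number.

*The optimal value.* A loop is visited exactly $v$ times and then passed with probability $\lambda^v=\rho(1-\lambda)\lambda^{v-1}$. The probability that $E$ occurs with given values $n$, $\omega$ and $G=g$ is thus

$$
\frac{\delta^2}C\,\lambda^{|n|}\,|c_\omega|\,\mathbb P(G^\omega=g).
$$

Put $\mu=\max_{1\le i\le d}(n_i-G_i)$. The best final decision in (10) earns $\mu^+$ if $i=0$ is allowed, and $\mu$ otherwise. For given $n$ and $a$, let $V_a(n)$ be the sum over $\omega$ of $|c_\omega|$ times the expectation of this gain with $G=G^\omega$. Then

$$
v^*=r_0+\frac{\delta^2}{8d\alpha C}\sum_{n\in\mathbb N^d}\lambda^{|n|}\max\big(V_0(n),V_1(n)\big), \tag{11}
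$$

and the series converges absolutely. Since $\mu^+-\mu=(\min_i(G_i-n_i))^+$, Lemma 11(i) gives

$$
V_1(n)-V_0(n)=\lambda^{|n|}P(n).
$$

Let $r$ be the right-hand side of (11) with $V_0(n)$ in place of the maximum. By Lemma 11(ii), $r$ is a computable rational number. We have $v^*>r$ if and only if $P(n)>0$ for some $n\in\mathbb N^d$, that is, if and only if $D$ has a zero in $\mathbb N^d$.

*The linear version.* Allow $a\in[0,1]$. Replace the final decision by a probability vector $(x_0,\dots,x_d)$, and use $z=\sum_ix_iz^i$ in the payoff. Impose $x_0\le a$ if $c_\omega>0$, and $x_0\le1-a$ if $c_\omega<0$. Then (10) holds with $\sum_ix_i(n_i-G_i)$ in place of $n_i-G_i$. The best final gain is affine in $a$ and agrees with the previous one for $a\in\{0,1\}$. Hence (11) is unchanged. □

## 8. Summary and Outlook

The decomposition of the Average Value-at-Risk is useful because one risk level summarizes the past. This economy is lost once the final payoff is evaluated repeatedly, even at one fixed level and in linear problems. The conditional quantiles can store independent numbers, and a later decision may have to reproduce any one of them. For bounded payoffs and levels bounded away from zero, approximation removes the dependence on the number of dates. The price is a risk state of about $\varepsilon^{-1/2}$ bits.

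Three questions remain. The bounds in Theorem 6(ii) differ by a logarithmic factor and in their dependence on $\alpha$. Our PSPACE and ETH lower bounds use a finite decision set, while for linear problems with finite horizon we have shown only #P-hardness. Finally, Theorem 10 uses the random weights $\mathbb 1_{\{t<\tau\}}$, and we do not know whether it holds for deterministic, geometrically discounted weights.
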